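# Conformalized matrix completion under dependent and unknown missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal methods give prediction intervals for the missing entries of a matrix without a model for its values. The guarantee of Gui, Barber and Ma (2023) needs entries to be observed independently, and it degrades to first order in the error of the estimated sampling probabilities. We give a calibration method that allows arbitrary dependence within the missingness pattern and within the matrix. It assumes that the two are independent of each other (a fixed matrix qualifies), that the sampling satisfies an overlap condition, and that at least one of the two laws lies in a given countable library. We need not know which one does.

With effective calibration sample size $n$ and $G$ candidate thresholds, the realized calibration error is of order $\sqrt{(\log G)/n}+\ell/n$, where $\ell$ is the code length of the *simpler* law. For bounded $G$, this rate is optimal in the worst case over libraries. For known designs, we also give a necessary and sufficient condition for consistent calibration of black-box algorithms under random data splitting. The running time is proportional to the size of the library, and is therefore exponential for low-rank models.

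## 1 Introduction

Partially observed matrices arise in recommender systems, panel data and network studies. Most theory for filling them in assumes a low-rank signal (Candès and Plan, 2010), and so do the standard entrywise confidence intervals (Chen et al., 2019). Gui, Barber and Ma (2023) showed that predictive inference needs no such assumption. Their method, conformalized matrix completion (`cmc`), calibrates any estimator on any fixed matrix, using only the randomness of the observed locations.

This moves the burden to the sampling mechanism. Entries must be observed independently, although users rate items in batches and sensors fail together. The sampling probabilities must also be estimated from a single pattern. The resulting bound on the coverage loss is first order in the estimation error, which is typically $\sqrt{k/n}$ for a model with $k$ parameters and $n$ observations. Gui et al. identify robustness to this step as an open problem. We study the following question:

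> *when missingness is dependent and its law is unknown, what must we know in order to calibrate, and what does it cost to learn the rest?*

### 1.1 Conformal prediction with dependent sampling and estimated weights

Conformal prediction (Vovk, Gammerman and Shafer, 2005) extends to known distribution shifts by weighting (Tibshirani et al., 2019), and in principle to any known joint law (Prinster et al., 2024). For arrays, Sun and Chen (2024) use an Ising model of missingness, and Lunde et al. (2026) prove asymptotic validity under graphon missingness. Guarantees from weighted exchangeability hold on average over data sets. They need not control the coverage attained on the data set at hand, a distinction studied by Bian and Barber (2023).

For independent data, doubly robust calibration replaces the error in the weights by its product with the error of an outcome model (Yang et al., 2024; see also Lei and Candès, 2021). For models of complexity $k_1$ and $k_2$, the product is of order $\sqrt{k_1k_2}/n$.

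In treatment effect estimation, one sufficiently simple model is known to suffice in several settings. It may be the outcome model (Athey et al., 2018; Hirshberg and Wager, 2021), a sparse logistic propensity model (Wang and Shah, 2020), or either of two sparse models (Liu et al., 2023). Gu et al. (2026) obtain a related improvement for black-box classes in the partially linear model. These results, which concern independent observations, are the closest precedents for our rate. To our knowledge, none covers arbitrary dependent laws.

### 1.2 Main contributions

Let $\ell_{\min}$ be the smaller of the code lengths, in a given library, of the sampling law and the matrix law.

1. When the matrix and the pattern are independent and overlap holds, one method has realized calibration error $O(\sqrt{(\log G)/n}+\ell_{\min}/n)$ on a grid of $G$ thresholds (Theorem 3.2). No mixing condition is needed. Misspecification costs at most a multiple of $\sqrt{\mathrm{KL}/n}$ in expectation (Corollary 3.3).
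2. If, in addition, one code length is $o(\sqrt n)$ and the other is $o(n)$, the coverage estimate at each threshold agrees to first order with an oracle estimate that uses both laws (Theorem 3.4).
3. For bounded $G$, the rate is optimal in the worst case over libraries (Theorem 4.1). For known designs, one condition on conditional inclusion probabilities determines whether black-box calibration is consistent at every split proportion (Theorem 4.2).

## 2 Problem setup

Index the entries of a $d_1\times d_2$ matrix $\mathbf M$ by $t=1,\dots,N$, where $N=d_1d_2$, in any fixed order. We observe $\mathbf M$ on a random set $\mathcal S\subseteq[N]$. Except in Corollary 3.3, we assume
$$
\mathbf M\sim\kappa,\qquad \mathcal S\sim\mu,\qquad \mathbf M\text{ and }\mathcal S\text{ independent}. \tag{1}
$$
We call $\mu$ the *design*. Neither law need have independent coordinates. A deterministic matrix is the case where $\kappa$ is a point mass, and the design may then be related to that matrix in any way.

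Each observed entry is independently assigned to a training set $\mathcal S_{\rm tr}$ with probability $q$, to a calibration set $\mathcal S_{\rm cal}$ with probability $\gamma$, or to neither. Here $q,\gamma>0$ and $q+\gamma\le1$. From the training data, an arbitrary algorithm produces estimates $\widehat M_t$, scales $\widehat s_t>0$, and thresholds $0\le\lambda_1<\dots<\lambda_G=\infty$, with $G\ge2$ fixed. The scores are $R_t=|M_t-\widehat M_t|/\widehat s_t$. The intervals $\widehat M_t\pm\lambda_j\widehat s_t$ miss
$$
U_j=\#\{t\notin\mathcal S:R_t>\lambda_j\}
$$
unobserved entries, so their average coverage is $\mathrm{AvgCov}=1-U_j/|\mathcal S^c|$. Put $U_0=|\mathcal S^c|$. For a target level $1-\alpha\in(0,1)$, the *calibration error* of an index $j$ is
$$
\mathrm{Err}(j)=\frac1N\max\big\{U_j-\alpha|\mathcal S^c|,\ \ \alpha|\mathcal S^c|-U_{j-1},\ \ 0\big\}\in[0,1]. \tag{2}
$$
A small error means that $\lambda_j$ nearly reaches the target and that the next smaller threshold does not substantially exceed it. Multiplying by $N/|\mathcal S^c|$ converts (2) to the scale of coverage rates.

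**Sequential predictions.** Let $\mathcal T=[N]\setminus\mathcal S_{\rm tr}$ and $X_t=\mathbb 1\{t\in\mathcal S_{\rm cal}\}$. For $t\in\mathcal T$, a candidate design $\mu'$ predicts
$$
p_t^{\mu'}=\mathbb P_{\mu'}\big(X_t=1\mid \mathcal S_{\rm tr},X_1,\dots,X_{t-1}\big).
$$
For a given threshold $\lambda_j$, a candidate matrix law $\kappa'$ predicts
$$
\theta_t^{\kappa'}=\mathbb P_{\kappa'}\big(R_t>\lambda_j\mid M_s:\ s\in\mathcal S_{\rm tr}\cup(\mathcal S_{\rm cal}\cap[t-1])\big),
$$
where the index sets are treated as fixed. Predictions on null histories are arbitrary. We write $p_t$ and $\theta_t$ for the predictions of the true laws.

**Overlap.** The method takes a level $\tau\in(0,1]$. The effective sample size and the overlap deficit are
$$
n=\tau N,\qquad \mathsf D=\frac1N\sum_{t\in\mathcal T}\Big(1-\frac{p_t}{\tau}\Big)_+ .
$$

**Lemma 2.1.** *Suppose that*
$$
\mathbb P\big(t\in\mathcal S\mid\mathcal S\setminus\{t\}\big)\ge\rho\quad\text{almost surely, for every }t. \tag{3}
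$$
*Then $\mathsf D=0$ almost surely whenever $\tau\le\gamma\rho$.*

**The library.** The analyst supplies a countable set $\mathcal L$ of designs and matrix laws, with code lengths $\ell(h)$ satisfying $\sum_{h\in\mathcal L}e^{-\ell(h)}\le1$. For a finite library one may take $\ell\equiv\log|\mathcal L|$. Laws outside the library have infinite length. We set
$$
\ell_{\min}=\min\{\ell(\mu),\ell(\kappa)\},\qquad \ell_{\max}=\max\{\ell(\mu),\ell(\kappa)\}.
$$

**Notation.** We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The norm $\|\cdot\|_\infty$ is entrywise, and $\mathrm{clip}$ truncates each coordinate to $[0,1]$. Unmarked sums run over $t\in\mathcal T$.

## 3 Sequential conformalized matrix completion

Fix a threshold $\lambda_j$ and put $f_t=\mathbb 1\{R_t>\lambda_j\}$. Since $f_t$ is known on $\mathcal S$, estimating $U_j$ amounts to estimating $F_j=\sum f_t$. Algorithm 1 passes through the entries and chooses a weight $u_t/\tau$ and an imputation $m_t$ for each one before looking at it. Every law in the library supplies two tests of these choices.

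---

**Algorithm 1** (`seq-cmc`)

**Input:** $\alpha,q,\gamma,\tau$; the library; the observed entries.

1. Split the data, and compute $\widehat{\mathbf M}$, $\widehat{\mathbf s}$ and the thresholds from the training set.
2. Carry out steps 3–5 separately for each $j<G$.
3. For each $h\in\mathcal L$ and $\sigma\in\{\pm1\}$, create a test $(h,\sigma)$ with capital $e^{-\ell(h)}/4$. Create one extra test with capital $1/2$.
4. For $t\in\mathcal T$ in increasing order:
   - Put $b_t^h=\tau/\max\{\tau,p_t^h\}$ for each design $h$. Give each test the function
   $$
   g_t(u,m)=\begin{cases}(u-b_t^h)\,(1,\sigma)&\text{if $h$ is a design},\\ (m-\theta_t^h)\,(\sigma,1)&\text{if $h$ is a matrix law},\\ (1,0)&\text{for the extra test}.\end{cases}
   $$
   - Let $\bar g_t$ be the average of these functions, weighted by current capital. Choose $z_t=(u_t,m_t)\in[0,1]^2$ with $z_t=\mathrm{clip}(z_t-\bar g_t(z_t))$.
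   - Compute $A_t=X_tu_t-\tau$ and $B_t=X_t(m_t-f_t)$.
   - Multiply each test's capital by $1+y_t/10$, where $y_t=\langle g_t(z_t),(A_t,B_t)\rangle$.
5. Set
$$
\widehat F_j=\sum\Big\{m_t+\frac{u_t}{\tau}X_t(f_t-m_t)\Big\},\qquad \widehat U_j=\widehat F_j-\sum_{t\in\mathcal S\setminus\mathcal S_{\rm tr}}f_t .
$$
6. Put $\widehat U_G=0$ and $\hat\jmath=\min\{j\ge1:\widehat U_j\le\alpha|\mathcal S^c|\}$.

**Output:** the intervals $\widehat M_t\pm\lambda_{\hat\jmath}\,\widehat s_t$ for $t\notin\mathcal S$.

---

The map $\bar g_t$ is affine, so the fixed point exists by Brouwer's theorem. We take the lexicographically smallest one. Capital stays positive because $|y_t|\le2$.

The estimator has the augmented inverse probability form of Robins, Rotnitzky and Zhao (1994), and sequential weights go back to Raj (1956). Choosing forecasts by a fixed point, so that a mixture of tests cannot profit, is defensive forecasting (Vovk, Takemura and Shafer, 2005). The multiplicative update is that of Cesa-Bianchi, Mansour and Stoltz (2007). Our contribution is the coupled pair of tests, which makes the estimation error of *either* law enter only through its square.

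### 3.1 Weighted exchangeability and sequential weights

#### 3.1.1 Intuition: a known design

The exchangeability argument of Gui et al. extends to any known design. Take $\gamma=1-q$ and a uniformly chosen missing entry $t_*$. Given $\mathcal S_{\rm tr}$ and the set $\mathcal B=\mathcal S_{\rm cal}\cup\{t_*\}$, the probability that $t\in\mathcal B$ is the test entry is proportional to $\mu(\mathcal S_{\rm tr}\cup\mathcal B\setminus\{t\})$. Weighted conformal prediction with these exact weights is valid on average. Its realized coverage, however, can be wrong by a constant.

**Proposition 3.1.** *Fix $\alpha<1/3$ and $q\in(0,1)$. There are designs satisfying (3) with $\rho=1/3$, and fixed scores, for which the exact weights give $\mathrm{AvgCov}=1-\frac32\alpha+o(1)$ with probability at least $1/3-o(1)$ as $N\to\infty$.*

The sequential weights $1/p_t$ avoid this failure. Under overlap, $\sum(X_t/p_t-1)(f_t-m_t)$ is a martingale given the matrix, whatever the dependence in the design.

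#### 3.1.2 Unknown laws

With an estimated weight $w_t=u_t/\tau$, the error splits as
$$
\widehat F_j-F_j=\sum\Big(\frac{X_t}{p_t}-1\Big)(f_t-m_t)+\sum X_t\Big(w_t-\frac1{p_t}\Big)(f_t-m_t).
$$
The Cauchy–Schwarz inequality bounds the second sum only to first order in the weight error, because $m_t$ cannot predict an arbitrary $f_t$. But that sum is *observable* for every candidate design, so we can choose the imputations to keep it small for all candidates at once. This idea underlies the balancing step of Wang and Shah (2020) and the multicalibration approach of Kim et al. (2022).

Symmetrically, the weights can cancel the error of the imputations for every candidate matrix law. The fixed point in Algorithm 1 does both jobs together.

### 3.2 Theoretical guarantee

**Theorem 3.2.** *Assume (1). For every training algorithm, library, $\tau\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
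$$
\mathrm{Err}(\hat\jmath)\le 50\sqrt{\frac{\log(9G/\delta)}{n}}+\frac{10\,\min\{\ell(\mu),\ell(\kappa)\}}{n}+3\,\mathsf D .
$$

Under (3) with $\tau=\gamma\rho$, the last term vanishes. Every fixed matrix is then calibrated at the root-$n$ rate, even if the design is known only to be one of $e^{\sqrt n}$ arbitrary candidates. If instead the matrix law is one of $e^{\sqrt n}$ candidates, the same rate holds with no knowledge of the design beyond (3).

The next result allows both models to be wrong, and allows the pattern to depend on the realized matrix.

**Corollary 3.3.** *Let $(\mathbf M,\mathcal S)$ have any joint law $P$. For every matrix law $\kappa$ and every design $\mu$ satisfying (3) with $\gamma\rho\ge\tau$,*
$$
\mathbb E_P\,\mathrm{Err}(\hat\jmath)\le 50\sqrt{\frac{\log(36G)+2\,\mathrm{KL}(P\,\|\,\kappa\otimes\mu)}{n}}+\frac{10\,\min\{\ell(\mu),\ell(\kappa)\}}{n}.
$$

When both laws are in the library, we can compare with the oracle estimator
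$$
F_j^{\rm or}=\sum\Big\{\theta_t+\frac{X_t}{p_t}(f_t-\theta_t)\Big\}.
$$

**Theorem 3.4.** *Assume (1), $\ell_{\max}<\infty$, and $\mathsf D=0$ almost surely. For each $j<G$ and $x\ge1$, with probability at least $1-7e^{-x}$,*
$$
\frac{|\widehat F_j-F_j^{\rm or}|}{N}\le\frac{10\,\ell_{\min}+13\sqrt{x\,\ell_{\max}}+66x}{n}.
$$

The difference is $o_{\mathbb P}(n^{-1/2})$ when $\ell_{\min}=o(\sqrt n)$ and $\ell_{\max}=o(n)$. The usual product bound would require $\ell_{\min}\ell_{\max}=o(n)$.

### 3.3 Examples

Continuous models are handled by placing a fine net in the library. Constants below depend only on $a\ge1$ and $\gamma$. The scale $\rho\in(0,1]$ is known, and $\tau=\gamma\rho e^{-2a}/2$.

#### 3.3.1 Low-rank missingness with interactions

Suppose that
$$
\mu(\mathcal S)\propto\exp\Big\{\sum_{t\in\mathcal S}\big(\log\rho+\phi(H_t)\big)+\sum_{i=1}^k\beta_i\Psi_i(\mathcal S)\Big\}.
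$$
The unknown parameters satisfy $\mathrm{rank}(\mathbf H)\le r$, $\|\mathbf H\|_\infty\le a$ and $\|\beta\|_1\le a$. The known link $\phi:[-a,a]\to[-a,a]$ is $a$-Lipschitz. Each known statistic $\Psi_i$ changes by at most one when an entry is added to $\mathcal S$. This includes bounded-degree Ising interactions at any fixed temperature. For every fixed matrix,
$$
\mathbb E\,\mathrm{Err}(\hat\jmath)\lesssim\sqrt{\frac{\log G}{\rho N}}+\frac{\{r(d_1+d_2)+k\}\log N}{\rho N}. \tag{4}
$$
For $d\times d$ matrices with $\rho=1$, $G\le N$ and $k\le d$, this is $O(r\log d/d)$. For independent sampling, Gui et al. bound the loss in expected coverage by $O(\sqrt{\log d/d})$ in the additive logistic model and by $O(d^{-1/4})$ at fixed rank. Their procedure is computationally practical, while ours is not in this example.

#### 3.3.2 A low-rank matrix with unmodeled missingness

Suppose instead that $\mathbf M=\mathbf M^*+s\mathbf E$, where $\mathbf E$ has independent standard Gaussian entries, $\mathrm{rank}(\mathbf M^*)\le r$, $\|\mathbf M^*\|_\infty\le a$ and $s\in[1/a,a]$. The pattern is independent of $\mathbf E$. Its law may be any unknown design satisfying (3), and may depend on $\mathbf M^*$. Then (4) holds with $k=0$.

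A single library gives the guarantees of both examples.

## 4 Limits of calibration

The first result shows that neither of the first two terms in Theorem 3.2 can be improved for bounded $G$, even when both laws are in the library and have independent coordinates.

**Theorem 4.1.** *There are $c,C>0$, depending only on $\alpha$, with the following property. Let $\rho\le1/4$, $\rho N\ge C$ and $k\ge C$. There is a family of at most $e^k$ pairs $(\kappa,\mu)$ of product laws, with binary matrices and inclusion probabilities in $[\rho,3\rho]$, such that for scores $R_t=M_t$ and thresholds $(0,\infty)$, every rule $\hat\jmath$ based on the observed data satisfies*
$$
\max_{(\kappa,\mu)}\mathbb E\,\mathrm{Err}(\hat\jmath)\ge c\,\min\Big\{1,\ \frac1{\sqrt{\rho N}}+\frac{k}{\rho N}\Big\}.
$$

We next ask how much overlap is necessary. Consider a sequence of known designs with $N\to\infty$, and fix $\alpha$. Call the sequence *calibratable at $q$* if, for each fixed $G$, some rule has $\mathbb E\,\mathrm{Err}\to0$ uniformly over fixed matrices and training algorithms. The rule may use the design, the split, all observed entries and the algorithm's output on the training set. It has no other access to the algorithm.

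Let $\mathcal S^{(q)}$ keep each element of $\mathcal S$ independently with probability $q$, and put $\pi_t^{(q)}=\mathbb P(t\in\mathcal S\mid\mathcal S^{(q)})$. For an independent uniform entry $I$, consider the condition
$$
N\pi_I^{(q)}\to\infty\quad\text{in probability}. \tag{$O_q$}
$$

**Theorem 4.2.** *Let $q\in(0,1)$.*

*(a) If $(O_{q'})$ holds for some $q'\in(q,1)$, the sequence is calibratable at $q$, by Algorithm 1.*

*(b) If $(O_q)$ fails, the sequence is not calibratable at $q$.*

*Hence a sequence of designs is calibratable at every $q\in(0,1)$ if and only if $(O_q)$ holds for every $q\in(0,1)$.*

The only obstruction is that the training locations identify a constant fraction of entries as having inclusion probability $O(1/N)$.

For example, sample $k\le d_2/2$ entries uniformly from each row, independently across rows. If $k'$ entries of a row are in $\mathcal S^{(q)}$, its other entries have $\pi_t^{(q)}=(k-k')/(d_2-k')$. Since $k'=k$ with probability $q^k$, the condition holds exactly when $k\to\infty$.

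## 5 Discussion

Given overlap, calibration requires neither independent sampling nor an accurate model of the sampling. One correct model, for the pattern or for the matrix, is enough, and learning it costs at most a multiple of its code length divided by the sample size. The general theorems do not use the matrix structure, so they apply to any finite population.

Wieczorek (2023) develops conformal prediction for standard survey designs, and Chen, Valiant and Valiant (2020) study mean estimation for worst-case values under an arbitrary known design. Theorem 4.2 addresses a different difficulty, since the scores themselves depend on part of the sample. For panels, Abadie et al. (2024) give doubly robust inference with factor models for both assignments and outcomes. Armstrong, Weidner and Zeleneev (2022) debias a regression coefficient against weak factors.

Several questions remain. Algorithm 1 evaluates conditional probabilities under every law in the library, and efficient versions for structured libraries would be valuable. The level $\tau$ must be supplied, and we do not know whether the factor $\sqrt{\log G}$ is necessary. Finally, Theorem 4.1 is a worst-case statement. Particular libraries may allow faster rates, and we do not claim that covering arguments are sharp for nonparametric models.

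## References

- Abadie, A., Agarwal, A., Dwivedi, R. and Shah, A. (2024). Doubly robust inference in causal latent factor models. Preprint.
- Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
- Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing. *JRSS-B*.
- Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electron. J. Stat.*
- Candès, E. J. and Plan, Y. (2010). Matrix completion with noise. *Proc. IEEE*.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*.
- Chen, Y., Fan, J., Ma, C. and Yan, Y. (2019). Inference and uncertainty quantification for noisy matrix completion. *PNAS*.
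- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. Preprint.
- Gui, Y., Barber, R. F. and Ma, C. (2023). Conformalized matrix completion. arXiv:2305.10637.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory*.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.*
- Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F. and Reingold, O. (2022). Universal adaptability. *PNAS*.
- Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS-B*.
- Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. Preprint.
- Lunde, R., Yang, M., Levina, E. and Zhu, J. (2026). Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
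- Prinster, D., Stanton, S., Liu, A. and Saria, S. (2024). Conformal validity guarantees exist for any data distribution (and how to find them). *ICML*.
- Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. *JASA*.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.
- Sun, H. and Chen, Y. (2024). Conformalized tensor completion with Riemannian optimization. Preprint.
- Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
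- Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
- Wieczorek, J. (2023). Design-based conformal prediction. *Survey Methodology*.
- Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. (2024). Doubly robust calibration of prediction sets under covariate shift. *JRSS-B*.

## A Proofs

Sections A.1–A.3 prove the guarantees of Section 3.2. Section A.4 treats Lemma 2.1, Proposition 3.1 and the examples. Sections A.5 and A.6 prove the results of Section 4.

### A.1 Preliminary lemmas

Condition on any internal randomness of the training algorithm, and fix $j<G$. Write
$$
\bar p_t=\max\{p_t,\tau\},\qquad b_t=\tau/\bar p_t,\qquad D=\sum(\tau-p_t)_+=n\mathsf D\le n .
$$
We use two filtrations. The observed history $\mathcal F_t$ is generated by the training data and $(X_s,X_sM_s)_{s\le t}$. The larger history is $\mathcal G_t=\sigma(\mathcal F_t,\mathbf M)$. The set $\mathcal T$ is $\mathcal F_0$-measurable, and $u_t,m_t,p_t,\theta_t$ are $\mathcal F_{t-1}$-measurable. Since $\mathbf M$ is independent of the pattern and its split,
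$$
\mathbb E[X_t\mid\mathcal G_{t-1}]=p_t,\qquad \mathbb E[f_t\mid\mathcal F_{t-1},X_t]=\theta_t\qquad(t\in\mathcal T). \tag{5}
$$
Below, $\mathbb E_t$ denotes expectation given the past in the filtration being used.

Put $v_t=p_tb_t=\min\{p_t,\tau\}$. Then $\mathbb E_t(X_tb_t-\tau)^2\le v_t(1-2\tau)+\tau^2$, which is affine in $v_t\in[0,\tau]$ and at most $\tau$ at both endpoints. In either filtration, therefore,
$$
|\mathbb E_t(X_tb_t-\tau)|=(\tau-p_t)_+,\qquad \mathbb E_t(X_tb_t-\tau)^2\le\tau. \tag{6}
$$

**Lemma A.1.** *Let $\zeta_t$ be bounded and adapted, and let $\eta>0$ be a constant with $\eta\zeta_t\le1$. With probability at least $1-e^{-x}$,*
$$
\sum\zeta_t\le\sum\big(\mathbb E_t\zeta_t+\eta\,\mathbb E_t\zeta_t^2\big)+x/\eta .
$$

*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the running product of $\exp(\eta\zeta_t-\eta\mathbb E_t\zeta_t-\eta^2\mathbb E_t\zeta_t^2)$ is a supermartingale. Apply Markov's inequality. ∎

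**Lemma A.2.** *With probability at least $1-e^{-x}$, every test, with initial capital $\omega$, satisfies*
$$
\sum\big(y_t-y_t^2/10\big)\le D+10\big(x+\log(1/\omega)\big).
$$

*Proof.* The total capital starts at no more than one. Step $t$ multiplies it by $1+(\bar g_1A_t+\bar g_2B_t)/10$, where $(\bar g_1,\bar g_2)=\bar g_t(z_t)\in[-1,1]^2$. By the fixed point equation, a positive coordinate of $\bar g_t(z_t)$ forces the same coordinate of $z_t$ to be $0$, and a negative one forces it to be $1$.

If $m_t=0$ then $B_t\le0$, and if $m_t=1$ then $B_t\ge0$. Hence $\bar g_2B_t\le0$.

If $\bar g_1>0$, then $A_t=-\tau$ and $\bar g_1A_t<0$. If $\bar g_1<0$, then $\mathbb E_t[\bar g_1A_t]=\bar g_1(p_t-\tau)\le(\tau-p_t)_+$.

The multiplier thus has conditional mean at most $\exp\{(\tau-p_t)_+/10\}$, and the final total capital $\Phi$ satisfies $\mathbb E[\Phi e^{-D/10}]\le1$. With probability at least $1-e^{-x}$, we have $\log\Phi\le D/10+x$. Each test's final capital $\omega\prod(1+y_t/10)$ is at most $\Phi$. Finish with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

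The next lemma says that a correct law controls both its own estimation error and the bias that this error causes.

**Lemma A.3.** *Let $x\ge1$. On the event of Lemma A.2, each of the following holds outside a further event of probability at most $2e^{-x}$:*
$$
\Big|\sum(u_t-b_t)B_t\Big|+\frac14\sum\bar p_t(u_t-b_t)^2\le2D+10\,\ell(\mu)+40x, \tag{7}
$$
$$
\Big|\sum(m_t-\theta_t)A_t\Big|+\frac14\sum\bar p_t(m_t-\theta_t)^2\le2D+10\,\ell(\kappa)+40x. \tag{8}
$$

*Proof.* We may assume that the law in question, $h$, is in the library. Use the filtration $\mathcal F$, and set
$$
(\Delta_t,P_t,Q_t)=\begin{cases}(u_t-b_t,\ A_t,\ B_t)&\text{for (7)},\\ (m_t-\theta_t,\ B_t,\ A_t)&\text{for (8)}.\end{cases}
$$
The test $(h,\sigma)$ has $y_t=\Delta_t(P_t+\sigma Q_t)$, with $|\Delta_t|\le1$. We claim that
$$
\mathbb E_t[\Delta_tP_t]\ge\bar p_t\Delta_t^2-(\tau-p_t)_+. \tag{9}
$$
For (8), the left side equals $p_t\Delta_t^2$ by (5), which gives the claim. For (7), it equals $\Delta_t(p_tu_t-\tau)$. This is $p_t\Delta_t^2$ when $p_t\ge\tau$. When $p_t<\tau$, we have $\Delta_t=u_t-1\le0$ and $p_tu_t-\tau\le\tau\Delta_t$, so it is at least $\tau\Delta_t^2$. This proves (9).

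Let $\zeta_t=y_t^2/10-\Delta_tP_t$. If $X_t=1$, then $|y_t|\le2|\Delta_t|$ and $|\zeta_t|\le1.4|\Delta_t|$. If $X_t=0$, then $|y_t|=\tau|\Delta_t|$ and $|\zeta_t|\le1.1\tau|\Delta_t|$. Therefore
$$
\mathbb E_ty_t^2\le5\bar p_t\Delta_t^2,\qquad \mathbb E_t\zeta_t^2\le4\bar p_t\Delta_t^2,\qquad \mathbb E_t\zeta_t\le-\tfrac12\bar p_t\Delta_t^2+(\tau-p_t)_+ .
$$
Lemma A.1 with $\eta=1/16$ gives, outside probability $e^{-x}$,
$$
\sum\zeta_t\le D-\frac14\sum\bar p_t\Delta_t^2+16x .
$$
Now $\sigma\Delta_tQ_t=(y_t-y_t^2/10)+\zeta_t$. Adding the bound of Lemma A.2 yields
$$
\sigma\sum\Delta_tQ_t+\frac14\sum\bar p_t\Delta_t^2\le2D+10\,\ell(h)+10\log4+26x .
$$
Take both signs and use $10\log4\le14x$. ∎

### A.2 Proof of Theorem 3.2

Let $x=\log(9G/\delta)\ge1$. Since $\mathrm{Err}\le1$, we may assume $x\le n$ and $\ell_{\min}<\infty$. Put $\eta=\sqrt{x/n}\le1$. We show that for each $j<G$, with probability at least $1-9e^{-x}$,
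$$
\tau|\widehat F_j-F_j|\le3D+10\,\ell_{\min}+50\sqrt{nx}. \tag{10}
$$
By definition, $\tau(\widehat F_j-F_j)=\sum A_t(f_t-m_t)$. For any $\mathcal G$-predictable $c_t\in[-1,1]$, Lemma A.1 and (6) give, outside probability $2e^{-x}$,
$$
\Big|\sum c_t(X_tb_t-\tau)\Big|\le D+\eta n+x/\eta=D+2\sqrt{nx}. \tag{11}
$$
Note that $f_t$ is $\mathcal G_0$-measurable.

**Case 1: $\ell_{\min}=\ell(\mu)$.** We have
$$
\sum A_t(f_t-m_t)=\sum(f_t-m_t)(X_tb_t-\tau)-\sum(u_t-b_t)B_t .
$$
Apply (11) and (7), and use $x\le\sqrt{nx}$. This gives (10), with failure probability at most $5e^{-x}$.

**Case 2: $\ell_{\min}=\ell(\kappa)$.** We have
$$
\begin{aligned}
\sum A_t(f_t-m_t)={}&-\sum(m_t-\theta_t)A_t+\sum(f_t-\theta_t)(X_tb_t-\tau)\\
&-\sum X_tb_t(f_t-\theta_t)+\sum X_tu_t(f_t-\theta_t).
\end{aligned}
$$
The first two sums are bounded by (8) and (11).

Given $\mathcal F_{t-1}$, each term of the third sum has mean zero and second moment at most $p_tb_t^2/4\le\tau/4$. Lemma A.1 bounds the sum in absolute value by $1.25\sqrt{nx}$, outside probability $2e^{-x}$.

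For the fourth sum we use the extra test. It has $y_t=A_t$ and $y_t^2\le X_tu_t+\tau$. On the event of Lemma A.2,
$$
0.9\sum X_tu_t\le1.1n+D+10(x+\log2)\le19.1n ,
$$
so $\sum X_tu_t\le22n$. Given $\mathcal F_{t-1}$ and $X_t$, the term $X_tu_t(f_t-\theta_t)$ has mean zero and second moment at most $X_tu_t/4$. Apply Lemma A.1 in the filtration $\sigma(\mathcal F_t,X_{t+1})$. Outside a further probability $2e^{-x}$, the fourth sum is at most $5.5\eta n+x/\eta=6.5\sqrt{nx}$ in absolute value.

The four bounds total at most $3D+10\,\ell(\kappa)+40x+9.75\sqrt{nx}$, with failure probability at most $9e^{-x}$. This proves (10).

**From estimation to calibration.** We have $\widehat U_j-U_j=\widehat F_j-F_j$ for $j<G$, and $\widehat U_G=U_G$. By construction, $\widehat U_{\hat\jmath}\le\alpha|\mathcal S^c|$. Either $\widehat U_{\hat\jmath-1}>\alpha|\mathcal S^c|$, or $\hat\jmath=1$ and $U_0\ge\alpha|\mathcal S^c|$. Hence
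$$
N\,\mathrm{Err}(\hat\jmath)\le\max_{1\le j<G}|\widehat F_j-F_j| .
$$
Take a union bound in (10) and divide by $n=\tau N$. ∎

### A.3 Proofs of Corollary 3.3 and Theorem 3.4

**Corollary 3.3.** Let $P_0=\kappa\otimes\mu$, and extend $P$ and $P_0$ by the same random split. This leaves their divergence unchanged. Put
$$
V=\frac{n}{2500}\Big(\mathrm{Err}(\hat\jmath)-\frac{10\,\ell_{\min}}n\Big)_+^2 .
$$
Theorem 3.2 and Lemma 2.1 give $P_0(V>x)\le9Ge^{-x}$ for all $x>0$. Under $P_0$, the variable $V$ is thus stochastically dominated by $\log(9G)$ plus a standard exponential variable. Hence $\mathbb E_{P_0}e^{V/2}\le\sqrt{36G}$.

The Donsker–Varadhan inequality, $\mathbb E_PW\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^W$, now gives $\mathbb E_PV\le2\,\mathrm{KL}(P\|P_0)+\log(36G)$. Apply Jensen's inequality to $\sqrt V$. ∎

**Theorem 3.4.** Here $D=0$ and $b_t=\tau/p_t$. Expanding the definitions gives two expressions for the same quantity:
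$$
\begin{aligned}
\tau(\widehat F_j-F_j^{\rm or})&=-\sum(u_t-b_t)B_t-\sum(X_tb_t-\tau)(m_t-\theta_t)\\
&=-\sum(m_t-\theta_t)A_t+\sum X_t(u_t-b_t)(f_t-\theta_t).
\end{aligned}
$$
Both (7) and (8) hold outside probability $5e^{-x}$. Use the first expression if $\ell(\mu)\le\ell(\kappa)$, and the second otherwise. Its first sum is at most $10\,\ell_{\min}+40x$ in absolute value.

Its second sum is an $\mathcal F$-martingale with increments bounded by one. The conditional second moments are at most $\bar p_t(m_t-\theta_t)^2$ in the first expression and $\bar p_t(u_t-b_t)^2$ in the second. By (7) and (8), they total at most $v=40\,\ell_{\max}+160x$. Lemma A.1 with $\eta=\sqrt{x/v}$ bounds this sum in absolute value by
$$
2\sqrt{xv}\le13\sqrt{x\,\ell_{\max}}+26x ,
$$
outside a further probability $2e^{-x}$. Divide by $n$. ∎

### A.4 Proofs of Lemma 2.1, Proposition 3.1 and the examples

**Lemma 2.1.** Condition on the membership and assignment of every entry other than $t$. Let $p\ge\rho$ be the resulting probability that $t\in\mathcal S$. Given also $t\notin\mathcal S_{\rm tr}$, the probability that $X_t=1$ is $\gamma p/(1-qp)\ge\gamma\rho$. Averaging gives $p_t\ge\gamma\rho$. ∎

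**Proposition 3.1.** Let $J$ contain $\lfloor N/2\rfloor$ entries. Take distinct scores, with all those in $J$ larger than all the others. Let $\mu(\mathcal S)$ be proportional to $2$ when $|\mathcal S\cap J|$ is even, and to $1$ when it is odd. Condition (3) holds with $\rho=1/3$, and the count is odd with probability $1/3$.

The design has bounded density with respect to independent fair sampling, so uniform laws of large numbers carry over. In particular, the score ranks in $\mathcal S_{\rm cal}$ and in $\mathcal S^c$ are asymptotically uniform.

Suppose the count is odd. If $t_*\in J$, entries of $\mathcal B\cap J$ get relative weight $1$ and the others get $2$. Thus $J$ carries weight $1/3+o_{\mathbb P}(1)$, and the top $3\alpha+o_{\mathbb P}(1)$ fraction of its missing entries is uncovered. If $t_*\notin J$, then $J$ carries weight $2/3+o_{\mathbb P}(1)$, and $t_*$ is covered. Asymptotically half of the missing entries lie in $J$, which gives the claim. ∎

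**The examples.** A matrix of rank at most $r\le\min\{d_1,d_2\}$ with entries bounded by $a$ has a factorization $\mathbf U\mathbf V^\top$ with $r$ columns, $\|\mathbf U\|_\infty\le a\sqrt N$ and $\|\mathbf V\|_\infty\le1$. Round the factors to a grid of polynomially small mesh, and keep one member of the class from each nonempty cell. This gives a $1/N$-net in $\|\cdot\|_\infty$ with log-cardinality $O(r(d_1+d_2)\log N)$. The vectors $\beta$ have a $1/N$-net in $\ell_1$ with log-cardinality $O(k\log N)$. The scale $s$ has one with log-cardinality $O(\log N)$.

Give half of the total mass $\sum e^{-\ell}$ to each example, spread uniformly over its net.

In Section 3.3.1, subtract $\Psi_i(\varnothing)$ from each statistic, so that $|\Psi_i|\le N$. Moving to the nearest net point changes the exponent by $O(1)$ uniformly in $\mathcal S$, so the divergence is $O(1)$. Every design in the class has conditional odds at least $\rho e^{-2a}$, and hence satisfies (3) at level $\rho e^{-2a}/2$. Apply Corollary 3.3 with $\kappa$ the point mass at the matrix.

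In Section 3.3.2, the Gaussian divergence to the nearest net point is $O(N\cdot N^{-2})$. Apply Corollary 3.3 with that net point and the true design. ∎

### A.5 Proof of Theorem 4.1

Let $Y=\sum_{t\notin\mathcal S}(R_t-\alpha)$. For binary scores and thresholds $(0,\infty)$, definition (2) gives $N\,\mathrm{Err}(1)=Y_+$ and $N\,\mathrm{Err}(2)=Y_-$. Writing $\hat\sigma=2\hat\jmath-3\in\{\pm1\}$, we obtain
$$
N\,\mathrm{Err}(\hat\jmath)=(\hat\sigma Y)_- . \tag{12}
$$
We build two families, each involving a uniform hidden sign $\sigma$, and use the one that gives the larger bound.

**The term $(\rho N)^{-1/2}$.** Observe each entry with probability $2\rho$. Let $M_t\sim\mathrm{Bern}(\alpha+\sigma\epsilon_1)$, where $\epsilon_1=c_1/\sqrt{\rho N}$. The divergence between the two laws of the data is at most $C_\alpha c_1^2$. For small $c_1$, Pinsker's inequality gives $\mathbb P(\hat\sigma\ne\sigma)\ge3/8$. For large $N$, we also have $\mathbb P(|\mathcal S^c|<N/4)\le1/8$.

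Given $\sigma$ and the data, $Y$ has mean $\sigma\epsilon_1|\mathcal S^c|$. Jensen's inequality in (12) yields $\mathbb E\,\mathrm{Err}\ge\epsilon_1/16$.

**The term $k/(\rho N)$.** We use a mixture in the style of Robins and Ritov (1997), reduced to a small family by random coding (Han and Verdú, 1993). Let $\epsilon=\min\{\alpha,1-\alpha\}/2$, and fix a set $J$ of $\min\{N,\lfloor k/(10\rho)\rfloor\}$ entries. For $v\in\{0,1\}^J$, define product laws by
$$
\big(\mathbb P(t\in\mathcal S),\ \mathbb P(M_t=1)\big)=\begin{cases}(\rho,\ \alpha+\sigma\epsilon)&t\in J,\ v_t=0,\\ (3\rho,\ \alpha-\sigma\epsilon/3)&t\in J,\ v_t=1,\\ (2\rho,\ \alpha)&t\notin J.\end{cases}
$$
Let $P_{v,\sigma}$ be the law of the observed data. For either sign, its average over uniform $v$ is the law $P_0$ with parameters $(2\rho,\alpha)$ at every entry.

Each entry of $J$ has $\chi^2$-divergence at most $5\rho$ from its law under $P_0$. Indeed, the unobserved outcome contributes $\rho^2/(1-2\rho)$. The observed outcomes have total $P_0$-mass $2\rho$ and likelihood ratios in $[0,9/4]$.

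Draw $K=\lfloor e^k/2\rfloor$ independent uniform vectors $v$, and let $\bar P_\sigma$ be the average of the corresponding laws. Averaging over this code,
$$
\mathbb E\,\chi^2(\bar P_\sigma\|P_0)\le\frac{(1+5\rho)^{|J|}}{K}\le3e^{-k/2}.
$$
For large $k$, it follows that $\mathbb E\,\mathrm{TV}(\bar P_+,\bar P_-)\le1/4$.

Averaged over the code and a uniform codeword, and given $\sigma$, the variable $Y$ is a sum of $N$ independent terms in $[-1,1]$. Its mean is $\sigma\epsilon|J|/3$. If $|J|\ge17\sqrt N/\epsilon$, Chebyshev's inequality gives $\mathbb P(\sigma Y<\epsilon|J|/6)\le1/8$. Some fixed code therefore satisfies
$$
\tfrac12\mathrm{TV}(\bar P_+,\bar P_-)+\mathbb P\big(\sigma Y<\epsilon|J|/6\big)\le\tfrac14 .
$$
For this family of $2K\le e^k$ pairs, every rule has both $\hat\sigma\ne\sigma$ and $\sigma Y\ge\epsilon|J|/6$ with probability at least $1/4$. By (12),
$$
\mathbb E\,\mathrm{Err}\ge\frac{\epsilon|J|}{24N}\ge c\min\Big\{1,\frac k{\rho N}\Big\}.
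$$
If $|J|<17\sqrt N/\epsilon$, the first family already gives a bound of this order. ∎

### A.6 Proof of Theorem 4.2

**(a)** Take $\gamma=q'-q$ and $\mathcal L=\{\mu\}$ with $\ell(\mu)=0$. Let
$$
\tilde\pi_t=\mathbb P(t\in\mathcal S\mid\mathcal S_{\rm tr},X_1,\dots,X_{t-1}).
$$
For $t\in\mathcal T$, we have $p_t=\gamma\tilde\pi_t/(1-q)\ge\gamma\tilde\pi_t$.

The set $\mathcal S_{\rm tr}\cup\mathcal S_{\rm cal}$ is a version of $\mathcal S^{(q')}$. Given this set, its division into two parts is independent of $\mathcal S$. Therefore
$$
\tilde\pi_t=\mathbb E\big[\pi_t^{(q')}\mid\mathcal S_{\rm tr},X_1,\dots,X_{t-1}\big].
$$
For $1\le L\le N$, the conditional Markov inequality gives
$$
\mathbb P\big(N\tilde\pi_t\le L,\ N\pi_t^{(q')}>L^2\big)\le1/L .
$$
With $\tau=\gamma L/N$, it follows that
$$
\mathbb E\,\mathsf D\le\mathbb P\big(N\pi_I^{(q')}\le L^2\big)+1/L .
$$
By $(O_{q'})$, this tends to zero if $L\to\infty$ slowly enough. The choice of $L$ depends only on the designs. Since $n=\gamma L\to\infty$, Theorem 3.2 with $\delta=1/L$ gives $\mathbb E\,\mathrm{Err}\to0$ uniformly.

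**(b)** Along a subsequence, there are constants $L\ge1$ and $c>0$ with $\mathbb P(N\pi_I^{(q)}\le L)\ge2c$. Take $\mathcal S^{(q)}=\mathcal S_{\rm tr}$. With probability at least $c$, at least $cN$ entries have $\pi_t^{(q)}\le L/N$.

On that event, let $J$ consist of the first $\lfloor c'N\rfloor$ such entries, where $c'=\min\{c,1/(2L)\}$. Otherwise let $J$ be empty. The set $J$ is a function of $\mathcal S_{\rm tr}$, and a union bound gives $\mathbb P(J\cap\mathcal S\ne\varnothing\mid\mathcal S_{\rm tr})\le1/2$. Thus, for large $N$, the event
$$
\mathcal E=\{J\ne\varnothing,\ J\cap\mathcal S=\varnothing\}
$$
has probability at least $c/2$.

Before sampling, independently draw a uniform binary matrix $\mathbf M$, variables $V_t\sim\mathrm{Bern}(\alpha)$, and a uniform bit $s$. These draws define a fixed matrix and the following training algorithm. It computes $J$ from the training locations, and sets $R_t=s$ on $J$ and $R_t=V_t$ elsewhere. It returns $\widehat M_t=M_t+R_t\bmod2$, scales $\widehat s_t=1$, and thresholds $(0,\infty)$. Its scores are exactly the $R_t$.

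On $\mathcal E$, everything available to the calibration rule is independent of $s$. Observed entries reveal only $(M_t,V_t)$, and the values $\widehat M_t$ at missing entries are independent fair bits. On the same event,
$$
Y=\sum_{t\notin\mathcal S}(R_t-\alpha)=(s-\alpha)\lfloor c'N\rfloor+O_{\mathbb P}(\sqrt N).
$$
By (12), every rule has $\mathrm{Err}\ge c'\min\{\alpha,1-\alpha\}/2$ with probability at least $c/4-o(1)$. Fixing the initial draws gives, for each $N$ in the subsequence, a matrix and an algorithm whose expected error stays bounded away from zero. ∎
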